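# Self-Inhibitory Annealing with a Matched Transfer Function Follows the Global Minimum for Two Layers with Gaussian Random Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze deterministic annealing in a competitive network of two layers whose lateral interactions are independent Gaussians. The grouping problem is then the Sherrington–Kirkpatrick spin glass. We combine the self-inhibitory annealing of the competitive layer model with a sigmoid transfer function that steepens according to the Parisi equation. The schedule is monotone, is the same for all columns, and does not depend on the interactions, the network size or the network state. We prove that with high probability every sufficiently slow descent through local minima stays globally optimal at every stage, up to an arbitrarily small energy per feature, regardless of which minimum is chosen after an instability. The same holds for the standard additive dynamics with weak noise, which therefore finds a nearly optimal grouping in a time independent of the network size. The proof uses the recently established full replica symmetry breaking of the model, together with an eigensubspace analysis that is valid at all network states simultaneously.

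## 1 Introduction

Energy-based models of feature binding represent a good grouping by a deep minimum of an energy function. Their main obstacle is the presence of shallow minima. The usual remedy is deterministic annealing (Hopfield & Tank 1985; Blake & Zisserman 1987; Peterson & Söderberg 1989), in which a convex penalty is added and slowly withdrawn. The hope is that a state which starts at the global minimum will remain close to it.

Wersing, Steil, & Ritter (2001) proposed a simple penalty for the competitive layer model (CLM): a self-inhibition of each neuron replaces the entropy of Potts mean field theory. Their eigensubspace analysis describes how the unassigned state loses stability. It leaves open whether the many later instabilities lead to a globally good grouping, and which penalty should be used to this end. The question is hardest for frustrated interactions, where branches of minima may cross or disappear.

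The standard frustrated example is the model of Sherrington & Kirkpatrick (1975). Near-optimal states of this model can be computed by message passing (Montanari 2019; El Alaoui, Montanari, & Sellke 2021; see also Herman et al. 2026) and by potential Hessian ascent (Jekel, Sandhu, & Shi 2024), which extends an idea of Subag (2021). These algorithms prescribe each increment of the state, by memory terms or by spectral projections, so that the activities follow a chosen diffusion. An annealed network has no such control, since it simply relaxes. For analog annealers there are replica calculations, dynamical mean field studies and simulations (Yamamura, Mabuchi, & Ganguli 2024; Zhou et al. 2026).

In this contribution we show that, for a suitable penalty, relaxation alone follows the global minimum of this model. The penalty is chosen so that the rate at which a state falls behind the optimum is a quantity that local stability bounds. It is built from the Legendre transform of the Parisi solution, which already appears in the generalized TAP free energy (Chen, Panchenko, & Subag 2023) and in the control problem of El Alaoui et al. (2021). The closest earlier work is that of Jekel et al. (2024), who use this transform as a potential and analyze the resulting Hessians by free probability. The use of approximate local optimality to analyze a noisy dynamics follows Sellke (2024), who treated pure spherical models. What is new is the closed inequality (9) below. It controls all branches of minima at once, without following any of them.

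In Section 2 we define the network and the schedule. Section 3 states the theorems and explains the mechanism. Section 4 applies them to grouping and to mean field theory, and Section 5 discusses their scope. The proofs are given in the appendices.

## 2 The annealed binding model

### 2.1 The two-layer architecture

Consider a CLM with $N$ columns, two layers, unit inputs and strong vertical inhibition, so that $x_{r1}+x_{r2}=1$. Column $r$ is described by $y_r=x_{r1}-x_{r2}\in[-1,1]$, and a grouping is a vector $y\in\{\pm1\}^N$. For a symmetric lateral interaction $f$, its quality per feature is
$$Q(y)=\frac1{2N}\,y^{\top}fy .$$
Up to a factor and a constant, the CLM energy with self-inhibition $T$ is $-\frac12y^\top(f-T)y$. Potts annealing instead takes $T=0$ and adds an entropic penalty in each column.

Throughout, the $f_{rr'}$ with $r\le r'$ are independent centered Gaussians, of variance $1/N$ off the diagonal and $2/N$ on it. "With high probability" means with probability tending to one as $N\to\infty$. We write $\langle z\rangle=N^{-1}\sum_rz_r$.

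### 2.2 Energy Formulation and Annealing Schedule

Fix $\beta\in(1,\infty]$. The case $\beta=\infty$ is the one needed for grouping. For a nondecreasing, right-continuous, integrable $\gamma:[0,1)\to[0,\beta]$, let $\Phi$ solve the Parisi equation
$$\Phi_t+\tfrac12\big(\Phi_{uu}+\gamma(t)\Phi_u^2\big)=0,\qquad \Phi(1,u)=\beta^{-1}\log(2\cosh\beta u), \tag{1}$$
where $\Phi(1,u)=|u|$ for $\beta=\infty$. From now on $\gamma$ is the minimizer of
$$\Phi(0,0)-\tfrac12\int_0^1t\gamma(t)\,dt,$$
and $P_\beta$ is the minimum value. It is the limit in probability of $(\beta N)^{-1}\log\sum_{y\in\{\pm1\}^N}e^{\beta NQ(y)}$ for finite $\beta$ (Talagrand 2006), and of $\max_{\{\pm1\}^N}Q$ for $\beta=\infty$ (Auffinger & Chen 2017).

We call $g=\Phi_u$ the *transfer function* and $a=\Phi_{uu}$ the *gain*. Let
$$dX_t=\gamma(t)g(t,X_t)\,dt+dB_t,$$
with $B$ a Brownian motion and $X_0=0$ unless another starting point is specified. We use three known results.

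* **Support.** The measure $d\gamma$ has support $[0,q_\beta]$, with $0<q_\beta<1$, if $1<\beta<\infty$ (Lopatto 2026). For $\beta=\infty$ it has full support in $[0,1)$ (H.-B. Chen 2026, Theorem 1.3), and we put $q_\infty=1$.
* **Optimality.** On the support, $\mathbb E\,g(t,X_t)^2=t$ (Auffinger & Chen 2015; Chen, Handschy, & Lerman 2018).
* **Regularity.** The function $\Phi$ is continuous, even in $u$, and at least $|u|$. It depends continuously, in the uniform norm, on $\gamma\in L^1$ and on the terminal function. For $t<1$ we have $a>0$, and $g(t,\cdot)$ maps $\mathbb R$ onto $(-1,1)$. All $u$-derivatives of positive order are bounded and continuous for $t$ bounded away from $1$, and up to $t=1$ if $\beta<\infty$ (same references; Jagannath & Tobasco 2016; El Alaoui et al. 2021).

Fix a final stage $t_*$ with $0<t_*\le q_\beta$ and $t_*<1$. Constants $c,C>0$ depend only on $\beta$ and $t_*$, and may change from line to line.

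The self-inhibition at stage $t\in[0,t_*]$ is
$$T(t)=1-\int_0^t\gamma(s)\,ds .$$
Along $X$, Itô's formula gives $dg=a\,dB$ and $da=-\gamma a^2dt+a_u\,dB$. Differentiating the optimality condition therefore yields
$$\mathbb E\,a(t,X_t)^2=1,\qquad a(0,0)=1,\qquad \mathbb E\,a(t,X_t)=T(t)\in(0,1]. \tag{2}$$

Let $\Lambda(t,y)=\sup_u\,(uy-\Phi(t,u))$. This function is convex and continuous on $[-1,1]$, and lies between $-\Phi(t,0)$ and $0$. The annealed energy is
$$E_t(y)=-\tfrac12\,y^\top\big(f-T(t)\big)y+\sum_r\Lambda(t,y_r). \tag{3}$$
It is the usual Lyapunov function of the additive network $\dot u=-u+(f-T)y$ with outputs $y_r=g(t,u_r)$. We write $\hat a(t,y)=1/\Lambda_{yy}(t,y)$ for the gain as a function of the output.

**Proposition 1.** *For $0\le t\le t_*$, the gain $\hat a(t,y)$ is nondecreasing in $t$, and is even and concave in $y$.*

Thus the schedule is an annealing in the ordinary sense, since the curvature $T+1/\hat a$ of the penalty decreases at every activity level. At $t=0$ this curvature is at least $2$, with equality at $y=0$. The largest eigenvalue of $f$ tends to $2$, so the process starts at the critical point of the unassigned state, as in the CLM.

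## 3 Theoretical Analysis

### 3.1 Tracking of the Global Minimum

A *$\delta$-run* consists of stages $0=t_0<t_1<\dots<t_n=t_*$ with steps at most $\delta$, and states $y^k\in(-1,1)^N$ with $y^0=0$, such that for $k\ge1$

i) $E_{t_k}(y^k)\le E_{t_k}(y^{k-1})$, and

ii) the Hessian of $E_{t_k}$ at $y^k$ has fewer than $\delta N$ eigenvalues below $-\delta$.

Any procedure that relaxes to a local minimum after each small change of $t$ produces a $\delta$-run. The state may jump arbitrarily far, and an adversary who knows $f$ may choose where it goes. Put
$$e(t)=-\Phi(0,0)+\tfrac12\int_0^tT(s)\,ds .$$

**Theorem 1.** *Consider the energy (3) with Gaussian interactions. For every $\varepsilon>0$ there is $\delta>0$ such that, with high probability, every $\delta$-run satisfies*
$$e(t_k)-\varepsilon\ \le\ \frac1N\min_{[-1,1]^N}E_{t_k}\ \le\ \frac1NE_{t_k}(y^k)\ \le\ e(t_k)+\varepsilon\qquad\text{for all }k .$$

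The network does not have to wait for convergence at each stage. Let $\tau$ be physical time, let $t=\nu\tau$, and consider
$$du=\big[-u+(f-T(t))\,y\big]\,d\tau+\sqrt{2\vartheta}\,dB,\qquad y_r=g(t,u_r),\qquad u(0)=0, \tag{4}$$
where $B$ is an $N$-dimensional Brownian motion independent of $f$. The noise serves to leave saddle points.

**Theorem 2.** *Consider the dynamics (4) with Gaussian interactions. For every $\varepsilon>0$ there are $\eta,\nu_0>0$ such that for each fixed speed $\nu\in(0,\nu_0]$ and noise level $\vartheta=\eta\nu$, with high probability*
$$e(t)-\varepsilon\ \le\ \frac1N\min_{[-1,1]^N}E_t\ \le\ \frac1NE_t(y(\tau))\ \le\ e(t)+\varepsilon\qquad\text{for all }\tau\le t_*/\nu .$$

### 3.2 Eigensubspace Analysis

We describe a state $y$ at stage $t$ by its excess energy and three averages,
$$\Delta=\frac{E_t(y)}N-e(t),\qquad q=\langle y^2\rangle,\qquad m_1=\langle\hat a(t,y)\rangle,\qquad m_2=\langle\hat a(t,y)^2\rangle .$$
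Equation (1) is equivalent to
$$\Lambda_t=\tfrac12(\hat a+\gamma y^2). \tag{5}$$
The decrease of the self-inhibition cancels the second term. Hence, at fixed $y$,
$$\partial_t\Delta=\tfrac12(m_1-T). \tag{6}$$
A state can therefore fall behind only if its mean gain exceeds the self-inhibition.

A large mean gain, however, makes lateral modes unstable. With $A=\operatorname{diag}(\hat a(t,y_r))$, the linearized dynamics has the matrix $(f-T)A-I$. It is similar to the symmetric matrix
$$K=A^{1/2}(f-T)A^{1/2}-I,$$
and the Hessian of $E_t$ equals $-A^{-1/2}KA^{-1/2}$. Call a state *$\kappa$-unstable* if $K$ has at least $\kappa N$ eigenvalues that are at least $\kappa$.

**Proposition 2.** *For every $\eta>0$ there is $\kappa>0$ such that, with high probability, at all stages $t\le t_*$ every state that is not $\kappa$-unstable satisfies*
$$m_1-T\le6(m_2-1)^2+2\eta. \tag{7}$$

The right side of (7) is of second order in $m_2-1$. The next proposition shows that such a deviation costs energy of the same order. It holds on the whole cube, which is why no feedback on the total activity is required.

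**Proposition 3.** *There is $c>0$ such that for every $\eta>0$, with high probability, all $t\le t_*$ and $y\in[-1,1]^N$ satisfy*
$$\Delta\ge c\big[(q-t)^2+(m_2-1)^2\big]-\eta. \tag{8}$$

In particular $\Delta\ge-\eta$. For every state that is not $\kappa$-unstable, (6)–(8) combine to
$$2\,\partial_t\Delta=m_1-T\le C(\Delta+2\eta), \tag{9}$$
with $C$ independent of $\eta$. A stable state thus loses ground at a rate at most proportional to the ground it has already lost. Initially $\Delta=0$, and relaxation only lowers $\Delta$.

## 4 Application to Grouping and Mean Field Theory

Let $y$ be the final state of a $\delta$-run or of the dynamics (4), and let $h(y_r)$ be the entropy of the two assignment probabilities $(1\pm y_r)/2$.

**Corollary 1.** *For Gaussian interactions and every $\varepsilon>0$, the parameters in Theorems 1 and 2 can be chosen independently of $N$ so that the following holds with high probability.*

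*i) If $\beta=\infty$ and $t_*$ is sufficiently close to $1$, assigning each feature to its more active layer gives*
$$Q(\operatorname{sign}y)\ge\max_{\{\pm1\}^N}Q-\varepsilon .$$

*ii) If $1<\beta<\infty$ and $t_*=q_\beta$, the final transfer function is $\tanh\beta u$ and the final self-inhibition is $\beta(1-q_\beta)$. Moreover,*
$$\Big|\,Q(y)+\beta^{-1}\langle h(y)\rangle+\tfrac\beta4(1-q)^2-P_\beta\Big|\le\varepsilon .$$

In case ii) the final energy is, up to a constant, the two-state Potts mean field free energy with an added CLM self-inhibition. Annealing finds its global minimum up to $\varepsilon N$. The last formula says that the TAP free energy of the resulting state (Thouless, Anderson, & Palmer 1977) is the equilibrium free energy, up to $\varepsilon$.

## 5 Discussion

### 5.1 Binding Properties

Sharpening the transfer function and lowering the self-inhibition are usually regarded as alternative ways to anneal. Here they work together. Their combined effect on the energy is the mean gain in (6), which is the quantity that stability controls. The theorems do not assert that $E_t$ has no poor local minima. They assert that slow annealing cannot reach one.

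### 5.2 Limitations

Optimality is meant up to $\varepsilon N$ in energy, so exact ground states are not claimed. We give no explicit dependence of the annealing time on $\varepsilon$. The proof requires the matched transfer function, and it does not decide whether the unmodified linear threshold CLM or ordinary Potts annealing is optimal. It also relies on the interval support of $d\gamma$, which we take from two recent preprints. More than two layers, and structured interactions such as those for contour grouping, are not covered.

## Appendix A: Proof of Theorems

We extend $\gamma$ by zero to $[-1,0)$, and extend $\Phi$ and $T$ accordingly. Let $\bar a$ be the supremum of $a$ for $t\le t_*$. With high probability $\|f\|\le3$.

Three elementary bounds are needed. Since $a\ge0$ and $a_{uu}$ is bounded, Taylor's formula gives $a_u^2\le Ca$. Together with $g_t=-\frac12a_u-\gamma ga$, this yields
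$$a_u^2+g_t^2\le Ca. \tag{10}$$
Next, $\partial_y\hat a^2=2a_u$ and $\partial_t\hat a^2=a_u^2-aa_{uu}-2\gamma a^3$ are bounded. So $\hat a$ extends to $y=\pm1$, and
$$\big(\hat a(t,y)-\hat a(t',y')\big)^2\le\big|\hat a(t,y)^2-\hat a(t',y')^2\big|\le C\big(|t-t'|+|y-y'|\big). \tag{11}$$
Finally, Appendix B proves
$$\int_0^{s_0}\big[a(s,0)-T(s)\big]\,ds\ge c\,s_0^2\qquad(-1\le s_0\le t_*). \tag{12}$$

### A.1 Unstable modes

*Proof of Proposition 2.* We treat the diagonal entries of $A$ as arbitrary numbers in $[0,\bar a]$, with first and second moments $m_1,m_2$, and $T$ as an arbitrary number in $[0,1]$. We claim that, for some $\kappa>0$, with high probability all such parameters with
$$2m_1\sqrt{m_2}-m_1-Tm_2\ge\eta \tag{13}$$
are $\kappa$-unstable.

The claim implies (7). Indeed, if (13) fails, then
$$(m_1-T)(2\sqrt{m_2}-1)<T(\sqrt{m_2}-1)^2+\eta .$$
This gives (7) when $\sqrt{m_2}\ge\frac34$. Otherwise $m_1\le\sqrt{m_2}<1<6(m_2-1)^2$.

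To prove the claim, let $p=N^{-1}\operatorname{tr}K_+$, where $K_+$ is the positive part of $K$. We first show that $\mathbb Ep\ge p_0>0$ for large $N$, uniformly over deterministic parameters satisfying (13).

If not, take a sequence with $N\to\infty$ and $\mathbb Ep\to0$, along which $T$ converges and the empirical law of the gains converges to some $\pi$. By asymptotic freeness of Gaussian and deterministic matrices (Anderson, Guionnet, & Zeitouni 2010, Ch. 5), the expected spectral law of $K$ tends to that of
$$\mathsf K=\mathsf a^{1/2}(\mathsf s-T)\mathsf a^{1/2}-1 .$$
Here $\mathsf a$ has law $\pi$, and $\mathsf s$ is a standard semicircular element free from $\mathsf a$.

We use the standard realization of this pair on $\bigoplus_{k\ge1}L^2(\pi)^{\otimes k}$. The operator $\mathsf a$ multiplies the first factor by the identity function $\iota$, and $\mathsf s=\ell+\ell^*$ with $\ell\xi=1\otimes\xi$. The vector $1\in L^2(\pi)$ is cyclic and defines the trace, which is therefore faithful. Since $\mathsf K_+$ has trace zero, $\mathsf K\le0$.

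On the other hand, the limiting moments satisfy (13), so $m_2>0$. The vector
$$\xi=\sum_{k=0}^nm_2^{-k/2}\,\iota^{1/2}\otimes\iota^{\otimes k}$$
satisfies
$$(\xi,\mathsf K\xi)=2n\,m_1\sqrt{m_2}-(n+1)(Tm_2+m_1),$$
which is positive for large $n$. This contradiction establishes $p_0>0$.

As a function of the standard Gaussians defining $f$, the variable $p$ has Lipschitz constant at most $C/N$. Hence $p\ge p_0/2$ except with probability $e^{-cp_0^2N^2}$. When $\|f\|\le3$, it is also $C$-Lipschitz in $(A^{1/2},T)$ for the maximum norm. A net of fixed small mesh in the parameter set (13) has $e^{O(N)}$ points. So with high probability $p\ge p_0/4$ on this whole set. Since $\|K\|\le C$, the claim follows for small $\kappa$. ∎

### A.2 The energy bound

The following is the zero-temperature form of the bound of Guerra (2003), for graded activities as in Panchenko (2005). We include the standard cascade proof.

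**Lemma 1.** *Let $q\in[0,1]$, let $\zeta\ge0$ be bounded and nondecreasing on $[0,q]$, and let $G$ be continuous on $[-1,1]$. Let $\Psi(s,u)$ be Lipschitz in $s$, with $\Psi_u$ and $\Psi_{uu}$ bounded and continuous. Suppose that*
$$\Psi_s+\tfrac12(\Psi_{uu}+\zeta\Psi_u^2)\le0,\qquad\Psi(q,u)\ge\max_{|y|\le1}\big(uy+G(y)\big).$$
*Then, with the maximum taken over $y\in[-1,1]^N$ with $\langle y^2\rangle=q$,*
$$\mathbb E\max_y\big[Q(y)+\langle G(y)\rangle\big]\le\Psi(0,0)-\tfrac12\int_0^qs\,\zeta(s)\,ds .$$

*Proof.* The case $q=0$ is immediate. Replacing $\zeta$ by $\zeta'$ preserves the hypotheses on $\Psi$ if we add $\frac12\|\Psi_u\|_\infty^2\int_s^q|\zeta-\zeta'|$ to it. So we may assume $\zeta=\zeta_j$ on $[q_{j-1},q_j)$, where $0=q_0<\dots<q_d=q$ and $0<\zeta_1<\dots<\zeta_d$.

Take a tree of depth $d$ with countably many children at each inner vertex. Label the edges from each vertex of depth $j-1$ to its children by the points of an independent Poisson process of intensity $\zeta_je^{-\zeta_jw}dw$. Let $w(\alpha)$ be the sum of the labels on the path to a leaf $\alpha$. For such a process $(w_i)$, and i.i.d. variables $V_i$ independent of it,
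$$\max_i(w_i+V_i)\ \overset{d}{=}\ \max_iw_i+\zeta_j^{-1}\log\mathbb Ee^{\zeta_jV_1}. \tag{14}$$
The strict increase of the $\zeta_j$ makes the exponential moments finite when (14) is applied level by level.

Attach to each edge of level $j$ independent centered Gaussians, $N$ of variance $q_j-q_{j-1}$ and one of variance $N(q_j^2-q_{j-1}^2)/2$. Call their path sums $z_r(\alpha)$ and $Y(\alpha)$. If two leaves share $j$ edges and $R=\langle yy'\rangle$, then the processes
$$NQ(y)+Y(\alpha)\qquad\text{and}\qquad\sum_rz_r(\alpha)y_r$$
have covariances $N(R^2+q_j^2)/2$ and $NRq_j$. The first is at least the second, and the variances agree.

Add $w(\alpha)+N\langle G(y)\rangle$ to both processes. By Slepian's inequality, applied conditionally on $w$, the first has the smaller expected maximum over $(y,\alpha)$. By (14), that expected maximum equals
$$\mathbb E\max_\alpha w(\alpha)+N\,\mathbb E\max_y\big[Q+\langle G\rangle\big]+\tfrac N2\int_0^qs\zeta(s)\,ds .$$

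For the second process, the maximum over $y$ is at most $w(\alpha)+\sum_r\Psi(q,z_r(\alpha))$. The differential inequality makes $e^{\zeta_j\Psi(s,B_s)}$ a supermartingale on $[q_{j-1},q_j]$. So (14) bounds the second expected maximum by $\mathbb E\max_\alpha w(\alpha)+N\Psi(0,0)$. ∎

*Proof of Proposition 3.* Fix $t\in[0,t_*]$, $q\in[0,1]$ and $\lambda\in[-1,1]$, and put
$$G(y)=-\Lambda(t,y)+\lambda\hat a(t,y)^2 .$$
To handle $q\ne t$, we run the Parisi equation from the shifted starting time $s_0=t-q\in[-1,t]$.

The function $\Lambda(t,\cdot)$ is $1/\bar a$-strongly convex, and $\hat a^2$ is Lipschitz by (11). Expanding around $y=g(t,u)$ gives
$$\max_y\big(uy+G(y)\big)\le\Phi(t,u)+\lambda a(t,u)^2+C\lambda^2 .$$
With $\Gamma=1+\gamma(t_*)$, define for $s\le t$
$$\omega(s,u)=\Gamma^{-1}\log\mathbb E\big[e^{\Gamma\lambda a(t,X_t)^2}\mid X_s=u\big],\qquad W(s,u)=\mathbb E\big[a(t,X_t)^2\mid X_s=u\big].$$
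Then
$$\omega_s+\tfrac12\omega_{uu}+\gamma g\,\omega_u+\tfrac\Gamma2\omega_u^2=0 .$$
Since $\gamma\le\Gamma$, Lemma 1 applies with
$$\zeta(s)=\gamma(s_0+s),\qquad\Psi(s,u)=(\Phi+\omega)(s_0+s,u)+C\lambda^2 .$$

Hoeffding's lemma gives $\omega(s_0,0)\le\lambda W(s_0,0)+C\lambda^2$. The function $W$ is even in $u$. Its second $u$-derivative is bounded, because $a^2$ and the drift of $X$ have bounded derivatives. For $s<s'\le t$ it follows that
$$|W(s,0)-W(s',0)|\le C\,\mathbb E[X_{s'}^2\mid X_s=0]\le C(s'-s).$$
Since $W(0,0)=1$ by (2), we obtain
$$\omega(s_0,0)\le\lambda+C|\lambda s_0|+C\lambda^2 .$$

We also have the three identities
$$Q+\langle G\rangle=-\Delta-e(t)+\tfrac12qT(t)+\lambda m_2,$$
$$\int_{s_0}^t(s-s_0)\gamma(s)\,ds+qT(t)=\int_{s_0}^tT(s)\,ds,$$
$$\Phi(s_0,0)=\Phi(0,0)-\tfrac12\int_0^{s_0}a(s,0)\,ds .$$
Inserting these into Lemma 1 and using (12), we find
$$\begin{aligned}\mathbb E\max_{\langle y^2\rangle=q}\big[\lambda(m_2-1)-\Delta\big]&\le-\tfrac12\int_0^{s_0}\big[a(s,0)-T(s)\big]ds+C|\lambda s_0|+C\lambda^2\\&\le-c\,(q-t)^2+C_1\lambda^2 .\end{aligned}$$

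By Gaussian concentration, the maximum itself obeys this bound up to $\eta/2$, with high probability, on any fixed finite grid of $(t,\sqrt q,\lambda)$. A general $y$ can be scaled down to the next grid value of $\sqrt q$, which moves it by at most the mesh times $\sqrt N$. Since $\|f\|\le3$, and $\Lambda$ and $\hat a^2$ are uniformly continuous, a fine grid gives
$$\Delta\ge c(q-t)^2+\lambda(m_2-1)-C_1\lambda^2-\eta$$
for all $t,y,\lambda$. Enlarge $C_1$ so that $2C_1\ge1+\bar a^2$, and choose $\lambda=(m_2-1)/(2C_1)$. ∎

### A.3 Annealing runs

In the remaining proofs $\eta\in(0,1)$ is chosen small in terms of $\varepsilon$. We fix an interaction $f$ with $\|f\|\le3$ for which Propositions 2 and 3 hold. The leftmost inequality in both theorems follows from (8).

*Proof of Theorem 1.* At a $\kappa$-unstable state the Hessian has at least $\kappa N$ eigenvalues that are at most $-\kappa/\bar a$. So for $\delta<\min(\kappa,\kappa/\bar a)$, inequality (9) holds at $(t_k,y^k)$ for all $k\ge1$. It also holds for $k=0$, where $m_1=T=1$ and $\Delta=0$.

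Let $\Delta_k$ be the excess energy at $(t_k,y^k)$. By (11), with $y^k$ held fixed, $m_1-T$ changes by at most $C\sqrt\delta$ on $[t_k,t_{k+1}]$. Condition i), (6) and (9) give
$$\Delta_{k+1}\le\Delta_k+C(t_{k+1}-t_k)\big(\Delta_k+2\eta+\sqrt\delta\big).$$
Hence $\Delta_k+2\eta+\sqrt\delta\le e^{C}(2\eta+\sqrt\delta)$. Choosing first $\eta$ and then $\delta$ small proves the theorem. ∎

### A.4 The additive dynamics

*Proof of Theorem 2.* Let $\vartheta=\eta\nu$ with $\nu\le\eta$. Expectations now refer to the noise. Write $b=-u+(f-T)y=-\nabla E_t(y)$. In each column,
$$dy=(ab+\nu g_t+\vartheta a_u)\,d\tau+\sqrt{2\vartheta}\,a\,dB. \tag{15}$$
By (10), $|b(\nu g_t+\vartheta a_u)|\le\frac12ab^2+C\nu^2$. The second-order term in Itô's formula for $E_t$ is
$$\vartheta\sum_r\big(a_r+(T-f_{rr})a_r^2\big)\le C\vartheta N .$$
With (6) we obtain
$$d\Delta\le\Big[-\tfrac12\langle ab^2\rangle+\tfrac\nu2(m_1-T)+C\eta\nu\Big]d\tau+dM, \tag{16}$$
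where $M$ is a martingale.

Divide time into blocks of length $S\ge1$, to be chosen below. Consider one block, relabel it as $[0,S]$, and condition on its initial state. Put
$$D=\mathbb E\int_0^S\langle ab^2\rangle\,d\tau .$$
We claim that, for small $\nu$,
$$\mathbb E\Delta(S)\le\Delta(0)+C\nu S\big(\Delta(0)+2\eta\big). \tag{17}$$

If $D\ge\bar a\nu S$, this follows at once from (16), because $m_1-T\le\bar a$ and $\Delta(0)\ge-\eta$. So assume $D<\bar a\nu S$. By (15) and (11), throughout the block
$$\mathbb E\big\langle(y(\tau)-y(0))^2\big\rangle\le C\nu S^2,\qquad\mathbb E\big\langle(a(\tau)-a(0))^2\big\rangle\le C\sqrt\nu\,S. \tag{18}$$

We show that the initial state is then not $\kappa$-unstable. Let $U(\tau,\tau')$ be the propagator of the linearized dynamics, whose matrix $(f-T)A-I$ has norm at most $C$. Gaussian integration by parts gives
$$\mathbb E\big\langle(y(S)-y(0))\,(B(1)-B(0))\big\rangle=\frac{\sqrt{2\vartheta}}N\int_0^1\mathbb E\operatorname{tr}\big[A(S)U(S,\tau')\big]\,d\tau' . \tag{19}$$
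By (18) and the Cauchy–Schwarz inequality, the left side is at most $C\sqrt\nu\,S$.

On the right side, freeze $A$ and $T$ at their initial values. Duhamel's formula in the Hilbert–Schmidt norm, together with (18), shows that this changes $N^{-1}\mathbb E\operatorname{tr}[\,\cdot\,]$ by at most $e^{CS}\nu^{1/4}$. The frozen trace is $\operatorname{tr}[Ae^{(S-\tau')K}]$.

A unit eigenvector $\xi$ of $K$ with positive eigenvalue satisfies
$$1\le\xi^\top(K+I)\xi\le4\,\xi^\top A\xi ,$$
and the other eigenvectors contribute nonnegatively to the trace. If the state were $\kappa$-unstable, (19) would therefore imply
$$\sqrt{2\eta}\,\Big(\tfrac\kappa4e^{\kappa(S-1)}-e^{CS}\nu^{1/4}\Big)\le CS .$$
This is false once $S$ is chosen large in terms of $\eta$ and $\kappa$, and then $\nu$ small.

So (9) holds at the start of the block. For small $\nu$, (18) shows that $\mathbb E(m_1-T)$ varies by at most $\eta$ within the block. Now (16) gives (17).

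There are at most $1/(\nu S)$ full blocks, and $\Delta=0$ initially. Iterating (17) gives $\mathbb E\Delta\le C\eta$ at their endpoints. Within a block, (16) allows a further increase of at most $C\nu S$. Thus, for small $\nu$, we have $\mathbb E\Delta(\tau)\le C\eta$ for all $\tau\le t_*/\nu$.

It remains to remove the expectation, with $\nu$ now fixed. By Proposition 1, $a$ is nonincreasing in $|u|$, so $|u|a\le|g|\le1$. The gradient of $\Delta$ with respect to $u$ has entries $-a_rb_r/N$, and hence norm at most $C/\sqrt N$. Also, $u(\tau)$ is a Lipschitz function of the Brownian path, with a constant independent of $N$. Gaussian concentration gives $\Delta(\tau)-\mathbb E\Delta(\tau)\to0$ in probability for each $\tau$, uniformly in the admissible $f$.

Finally, $|b|\le|u|+4\sqrt N$, and $|B(\tau)-B(\tau')|^2/N\to|\tau-\tau'|$ uniformly in probability on bounded intervals. So with high probability $\Delta$ varies by at most $\eta$ between the points of a sufficiently fine time grid that does not depend on $N$. This proves $\sup_\tau\Delta\le C\eta$ with high probability. ∎

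### A.5 The final state

*Proof of Corollary 1.* For fixed $t_*$, the theorems and (8) make $|\Delta|$ and $|q-t_*|$ as small as we wish. Integration by parts gives
$$e(t)=-P_\beta-\tfrac12\int_t^1s\gamma(s)\,ds+\tfrac12tT(t). \tag{20}$$

i) From (3), (20) and $\Lambda(t_*,\cdot)\ge-\Phi(t_*,0)$, we get
$$Q(y)\ge P_\infty-\Phi(t_*,0)-\Delta-\tfrac12|q-t_*| .$$
Moreover $\langle(\operatorname{sign}y-y)^2\rangle\le1-q$, with ties broken arbitrarily. So taking signs changes $Q$ by at most $3\sqrt{1-q}$. As $t_*\to1$, both $\Phi(t_*,0)$ and $1-t_*$ tend to zero. The claim follows because $\max_{\{\pm1\}^N}Q\to P_\infty$.

ii) Here $\gamma=\beta$ on $[q_\beta,1)$, so
$$\Phi(q_\beta,u)=\beta^{-1}\log(2\cosh\beta u)+\tfrac\beta2(1-q_\beta).$$
Thus $g=\tanh\beta u$ and $\Lambda=-h/\beta-\frac\beta2(1-q_\beta)$. By (2), $T=\beta\,\mathbb E(1-g^2)=\beta(1-q_\beta)$. Equation (20) becomes $e(q_\beta)=-P_\beta-\frac\beta4(1-q_\beta)^2$. Substituting in (3) gives the claim, with error at most $|\Delta|+C|q-q_\beta|$. ∎

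## Appendix B: Shape of the Transfer Function

The arguments below are of the usual maximum principle type for the Parisi equation. Let $\mathcal L=\partial_t+\frac12\partial_{uu}+\gamma g\,\partial_u$. Differentiating (1) gives
$$\mathcal La=-\gamma a^2,\qquad\mathcal La_u=-3\gamma aa_u,\qquad\mathcal La_{uu}=-4\gamma aa_{uu}-3\gamma a_u^2. \tag{21}$$

*Proof of Proposition 1.* First let $\beta<\infty$, and let $\gamma$ be any nondecreasing step function with values in $[0,\beta]$. Put
$$k=a_u^2/a-a_{uu}-2\gamma a^2=2\,\partial_t\hat a .$$

By (21), $a(t,u)\ge\mathbb E[a(t',X_{t'})\mid X_t=u]$ for $t'\ge t$. At $t=1$, both $|a_u|$ and $|a_{uu}|$ are bounded by a multiple of $a$. The Feynman–Kac representations of the last two equations in (21) have bounded weights. They show, first for $a_u$ and then for $a_{uu}$, that such bounds hold for all $t$. Hence $k/a$ is bounded.

On an interval where $\gamma$ is constant, (21) gives
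$$\mathcal L\Big(\frac{a_u^2}a\Big)=-5\gamma a_u^2+\frac1a\Big(a_{uu}-\frac{a_u^2}a\Big)^2,\qquad\mathcal L(a^2)=a_u^2-2\gamma a^3,$$
and therefore $\mathcal Lk=k^2/a$. So $k\exp(-\int k/a\,dt)$, evaluated along $X$, is a bounded martingale, and nonnegativity of $k$ propagates backwards in time. At $t=1$ we have $k=2(\beta-\gamma)a^2\ge0$. Passing backwards through a jump of $\gamma$ increases $k$. Thus $k\ge0$ everywhere.

Equivalently, $\Lambda(t',\cdot)-\Lambda(t,\cdot)$ is concave for $t<t'$. This property survives uniform limits. It therefore holds for general $\gamma\le\beta$, and for $\beta=\infty$ by approximation with finite $\beta$ and $\min(\gamma,\beta)$. Hence $\hat a$ is nondecreasing in $t$. Dividing by $t'-t$ and using (5), we also find that
$$\hat a(t,y)+\gamma(t)y^2\quad\text{is concave in }y. \tag{22}$$
In particular $\hat a$ is concave. It is even because $\Phi$ is even. ∎

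*Proof of (12).* The function $\psi(s)=a(s,0)-T(s)$ vanishes at $0$. It is nondecreasing for $s\ge0$ by Proposition 1. For $s<0$ it equals $\mathbb E\,a(0,B_{|s|})-1$, which is nondecreasing in $s$ because $a(0,u)$ is nonincreasing in $|u|$. Almost everywhere,
$$\psi'(s)=-\tfrac12a_{uu}(s,0)-\gamma(s)\big(a(s,0)^2-1\big),$$
and this tends to $-\frac12a_{uu}(0,0)$ as $s\to0$. It therefore suffices to show that $a_{uu}(0,0)<0$. Then $\psi(s)$ has the sign of $s$ and $|\psi(s)|\ge c|s|$ on $[-1,t_*]$, which gives (12).

The support property gives $\gamma(t_*)>0$, so (22) implies $a_u(t_*,u)<0$ for all $u>0$. Start $X$ at time $0$ from $u\in(0,1)$. Since $a_u(t,0)=0$, (21) gives
$$a_u(0,u)=\mathbb E\Big[e^{3\int_0^{t_*}\gamma a\,dt}\,a_u(t_*,X_{t_*});\ X>0\text{ on }[0,t_*]\Big].$$

By the reflection principle, with probability at least $cu$ the path $u+B$ stays positive and ends in $[1,2]$. On the positive half-line the drift of $X$ lies in $[0,\gamma(t_*)]$. So on this event $X$ stays positive and ends in $[1,2+\gamma(t_*)]$. Therefore $a_u(0,u)\le-cu$, and $a_{uu}(0,0)<0$. ∎

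## References

Anderson, G., Guionnet, A., & Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Auffinger, A. & Chen, W.-K. (2015). On properties of Parisi measures. *Probab. Theory Related Fields* 161.

Auffinger, A. & Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed p-spin model. *Ann. Probab.* 45.

Blake, A. & Zisserman, A. (1987). *Visual Reconstruction.* MIT Press.

Chen, H.-B. (2026). FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032.

Chen, W.-K., Handschy, M., & Lerman, G. (2018). On the energy landscape of the mixed even p-spin model. *Probab. Theory Related Fields* 171.

Chen, W.-K., Panchenko, D., & Subag, E. (2023). Generalized TAP free energy. *Comm. Pure Appl. Math.* 76.

El Alaoui, A., Montanari, A., & Sellke, M. (2021). Optimization of mean-field spin glasses. *Ann. Probab.* 49.

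Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233.

Herman, D., Chakrabarti, S., Kim, J. L., & Ozgul, G. (2026). A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick model. arXiv:2611.05446.

Hopfield, J. & Tank, D. (1985). "Neural" computation of decisions in optimization problems. *Biol. Cybern.* 52.

Jagannath, A. & Tobasco, I. (2016). A dynamic programming approach to the Parisi functional. *Proc. Amer. Math. Soc.* 144.

Jekel, D., Sandhu, J. S., & Shi, J. (2024). Potential Hessian ascent: the Sherrington–Kirkpatrick model. arXiv:2408.02360.

Lopatto, P. (2026). Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756.

Montanari, A. (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. *Proc. FOCS.*

Panchenko, D. (2005). Free energy in the generalized Sherrington–Kirkpatrick mean field model. *Rev. Math. Phys.* 17.

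Peterson, C. & Söderberg, B. (1989). A new method for mapping optimization problems onto neural networks. *Int. J. Neural Syst.* 1.

Sellke, M. (2024). The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.* 77.

Sherrington, D. & Kirkpatrick, S. (1975). Solvable model of a spin-glass. *Phys. Rev. Lett.* 35.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74.

Talagrand, M. (2006). The Parisi formula. *Ann. of Math.* 163.

Thouless, D., Anderson, P., & Palmer, R. (1977). Solution of "Solvable model of a spin glass". *Phil. Mag.* 35.

Wersing, H., Steil, J. J., & Ritter, H. (2001). A competitive-layer model for feature binding and sensory segmentation. *Neural Computation* 13.

Yamamura, A., Mabuchi, H., & Ganguli, S. (2024). Geometric landscape annealing as an optimization principle underlying the coherent Ising machine. *Phys. Rev. X* 14.

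Zhou, S., Wong, K. Y. M., Wang, J., Hui, D. S. W., Ebler, D., & Sun, J. (2026). Optimality and annealing path planning of dynamical analog solvers. arXiv:2603.13778.
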